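# Approximate Rank Determines When Bellman Alignment Can Be Learned from Source Logs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Re-weighted targeting makes source transitions usable in online reinforcement learning (RL) by correcting them with a one-step density ratio. Its regret guarantee assumes that an accurate ratio is supplied. We determine the cost of learning the ratio when the sources are available only as logs, their dynamics are arbitrary, and value functions are approximated by a general class.

We show that logs can be compiled into one surrogate kernel whose correct reweighting yields accurate target backups, before the correct weights are known. This gives an algorithm whose leading regret term depends only on the task shift. For every class of ratios we prove a lower bound that matches it up to the square root of the class entropy and factors involving the horizon, the ratio bound and logarithms. Together, the bounds show that regret divided by $\sqrt N$ is polynomially equivalent to the approximate rank of the class. In particular, $p$-dimensional log-linear ratios admit no regret bound of the form $\mathrm{poly}(p)N^{1-c}$ from logs, although $\widetilde O(p\sqrt N)$ is attainable when the source is known.

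## 1 Introduction

Transfer RL aims to let source experience pay for the complexity of an environment, so that target interaction pays only for what has changed. Chen, Zhang, Chai and Yan (2026) pursue this aim through *re-weighted targeting* (RWT). They multiply continuation values by the target-to-source transition ratio, which leaves only a reward difference to be learned online.

Their theorem assumes that the error of the estimated ratio vanishes as the source sample grows, even for a fixed target sample. But the ratio describes the target, so in general it must be learned from target interaction. This leaves open whether regret can scale with the task shift *once the cost of learning the alignment is counted*.

We answer this question for logged sources. Regret can scale with the shift, without any model of the source dynamics. The relevant complexity, however, is the dimension of a linear space that approximates the ratio class. Having few parameters is not enough. Offline datasets and simulators, which Chen et al. allow interchangeably, can therefore differ exponentially in their value for transfer.

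**Contributions.**

(i) *Statistical:* We construct from logs a single kernel that is accurate under many reweightings at once, at the fast regression rate (Theorem 3.1).

(ii) *Algorithmic:* We obtain shift-dependent regret with an unknown, unnormalized ratio and general value approximation (Theorem 4.3).

(iii) *Structural:* We prove a lower bound for every ratio class and characterize the minimax regret by approximate rank (Theorem 4.4).

(iv) *Comparative:* We separate logs from a known source, superpolynomially for log-linear ratios and exponentially for parities (Corollary 4.5).

### 1.1 Related Work and What Is New

**Transfer under task shift.** Chai, Chen and Fan (2025) develop RWT for batch learning, and Luo, Gan and Cong (2026) study batch transfer through sparse corrections. For online learning from shifted logs, Zhang and Sinclair (2026) and Wu et al. (2026) treat linear mixture and tabular MDPs, with guarantees governed by the size of the shift. Eysenbach et al. (2021) estimate the ratio with two classifiers, one of which must learn the shift in state–action frequencies. We model neither those frequencies nor the transition kernel.

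**Learning a model for many objectives.** Value-aware model learning fits a kernel from a given class (Farahmand et al., 2017; Dann, Mansour and Mohri, 2026). Our surrogate needs no such class and is close in spirit to an omnipredictor (Gopalan et al., 2022). Its construction adapts the forecasting method of Chernov and Vovk (2009), in which each expert has its own loss. The new point is that a common kernel carries the linear structure of the ratio class through nonlinear value approximation.

**Exploration and lower bounds.** Our online stage combines value-targeted regression (Ayoub et al., 2020) with optimistic posterior sampling (Zhang, 2022; Agarwal and Zhang, 2022). Our complexity measure applies the star-number and decoupling ideas of Hanneke and Yang (2015) and Foster et al. (2021) to signed measures. It is related to statistical query dimension (Blum et al., 1994). Hiding heterogeneity among states that never repeat follows Robins and Ritov (1997) and Foster et al. (2022). Unlike the latter construction, ours satisfies Bellman completeness.

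## 2 Transferability without a Known Alignment

### 2.1 Problem Setup

A target task $m=0$ and source tasks $m\in[M]$ share finite state and action spaces and a horizon $H$. Our upper bounds do not depend on the sizes of these spaces. States record their stage, episodes begin at $s_1$, and there is no discounting.

Write $x=(s,a)$. Task $m$ has kernel $P^{(m)}$ and rewards in $[0,1]$ with mean $R^{(m)}$. Mean target rewards sum to at most one along every possible trajectory. Over $N$ target episodes,
$$\operatorname{Regret}(N)=\sum_{t=1}^N(V^*-V^{\pi_t}),$$
with values evaluated at $s_1$.

For each stage $h$, the learner holds $2n$ i.i.d. records $(x,o)$, where $n\ge N$. Here $x\sim\mu_h$, and the outcome $o=(m,r,s')$ consists of a source index and that source's reward and next state at $x$. Records at different stages may be dependent. After randomized rounding we may assume $r\in\{0,1\}$, so there are finitely many outcomes.

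Fix a feature space $\mathcal X$ and $B\ge2$. Let $\mathcal W\subseteq[1,B]^{\mathcal X}$ and $\mathcal D\subseteq[-1,1]^{\mathcal X}$ be known classes that are totally bounded in the supremum norm.

**Assumption 2.1 (Structured shift).** There are known maps $\psi,\varphi$ into $\mathcal X$ and unknown $w_h^*\in\mathcal W$, $\Delta_h^*\in\mathcal D$ such that, for every source $m$ and every $x$ at stage $h$,
$$P^{(0)}(s'\mid x)\propto P^{(m)}(s'\mid x)\,w_h^*(\psi(x,m,s')),\qquad R^{(0)}(x)=R^{(m)}(x)+\Delta_h^*(\varphi(x,m)).$$

Let $\mathcal F$ and $\mathcal H$ be known finite classes of $[0,1]$-valued functions of $x$. For $f\in\mathcal F$, let $\pi_f$ be its greedy policy and $V_f(s)=\max_af(s,a)$, with $V_f=0$ after stage $H$.

**Assumption 2.2 (Target backups).** Some $f^\circ\in\mathcal F$ has $\|f^\circ-Q^*\|_\infty\le\epsilon_0$. On each stage, $R^{(0)}$ and every $P^{(0)}V_f$, $f\in\mathcal F$, are within supremum distance $\epsilon_0$ of $\mathcal H$.

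**Assumption 2.3 (Source coverage).** For every $f\in\mathcal F$ and $h$, the law of $x_h$ under $\pi_f$ in the target is at most $C\mu_h$.

These are the usual completeness and concentrability conditions of offline RL (Chen and Jiang, 2019). The slack $\epsilon_0$ admits covers of kernel or neural classes. The learner knows $C$ and $\epsilon_0$.

### 2.2 Why Plug-In Alignment Fails

The normalized ratio is $w_h^*/Z$, where $Z(x,m)$ is the mean of $w_h^*$ under $P^{(m)}(\cdot\mid x)$. Our assumptions give $Z$ no structure, and a pair $x$ visited in the target is typically absent from the logs. The likelihood of a candidate weight therefore cannot be evaluated on target data.

One can avoid $Z$ by running a $w$-weighted regression for each candidate $w$. But projection onto a nonlinear class destroys the algebraic relations among candidates. Evidence against one fitted backup need not say anything about the others.

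### 2.3 Alignment through a Common Kernel

For any kernel $q(o\mid x)$, define, suppressing the feature maps,
$$R^q_\Delta(x)=\mathbb E_q[r+\Delta],\qquad P^q_wV(x)=\frac{\mathbb E_q[wV(s')]}{\mathbb E_q[w]}.$$
Under the true kernel $q^*$ of the stage-$h$ logs, Assumption 2.1 gives $R^{q^*}_{\Delta_h^*}=R^{(0)}$ and $P^{q^*}_{w_h^*}=P^{(0)}$. For every $q$,
$$P^q_wV-P^q_{w'}V=\frac{\mathbb E_q[w\,(V-P^q_{w'}V)]}{\mathbb E_q[w]}=\frac{\mathbb E_q[(w-w')(V-P^q_{w'}V)]}{\mathbb E_q[w]}.\tag{1}$$
The difference between two backups is thus linear in $w$, up to a factor in $[1,B]$. For $[0,1]$-valued $V$, it is at most $\|w-w'\|_\infty$ in absolute value.

It therefore suffices to find one kernel that gives accurate backups under the unknown $w_h^*$. That kernel need not be close to $q^*$.

## 3 Surrogate RWT: Algorithmic Framework

**Notation.** The symbol $\lesssim$ hides universal constants. Let $\mathcal N(\alpha)$ be the product of the supremum-norm covering numbers of $\mathcal W$ and $\mathcal D$, with centers in the classes. Define the *shift entropy*
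$$E_N=1+\inf_{\alpha>0}\{\log\mathcal N(\alpha)+N\alpha^2\},$$
and choose $\alpha_N$ with $\log\mathcal N(\alpha_N)+N\alpha_N^2\le E_N$. For a sufficiently large universal $c_0$, set
$$\zeta=c_0B\left(\sqrt{\frac{E_n+\log(HN|\mathcal F||\mathcal H|)}{n}}+\epsilon_0\right),\qquad \rho=4\sqrt{\frac{HE_N}{N}}+9\sqrt C\,\zeta .$$

### 3.1 Compiling the Logs

A *regression triple* $e=(w,y,f)$ consists of a weight $w(x,o)\in[1,B]$, a label $y(x,o)\in[0,1]$ and a predictor $f(x)\in[0,1]$. Write $\bar y_e^q(x)=\mathbb E_q[wy]/\mathbb E_q[w]$.

Given a finite set $\mathcal E$ of triples and $n$ records, start with $p_1(e)=1$. At step $t$, define for every $x$
$$q_t(\cdot\mid x)\in\arg\min_q\ \sum_{e\in\mathcal E}p_t(e)\frac{(\mathbb E_q[w(y-f)])^2}{\mathbb E_q[w]}.\tag{2}$$
This is a convex program over outcome distributions. Then set $p_{t+1}(e)=p_t(e)\,(1+\ell_t(e)/(32B))$, where
$$\ell_t(e)=w\big[(\bar y_e^{q_t}-y)^2-(f-y)^2\big]$$
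is evaluated at record $t$. The surrogate kernel is $\widehat q=n^{-1}\sum_tq_t$.

**Theorem 3.1 (One kernel for all reweightings).** If the records are i.i.d. from $\mu(x)q^*(o\mid x)$, then with probability at least $1-\delta$, every $e=(w,y,f)\in\mathcal E$ satisfies
$$\|\bar y_e^{\widehat q}-\bar y_e^{q^*}\|_{L_2(\mu)}^2\le3B^2\|f-\bar y_e^{q^*}\|_{L_2(\mu)}^2+\frac{128B^2\log(|\mathcal E|/\delta)}{n}.$$

### 3.2 Algorithm Summary

**Stage I (Surrogate kernel).** At each stage $h$, apply Section 3.1 to the first $n$ records, with the triples
$$(w,\ V_f(s'),\ f')\qquad\text{and}\qquad\Big(1,\ \frac{r+\Delta+1}{3},\ \frac{f'+1}{3}\Big).$$
Here $f\in\mathcal F$, $f'\in\mathcal H$, and $w,\Delta$ range over $\alpha_n$-covers. Write $\widehat R_\Delta$ and $\widehat P_w$ for the resulting operators.

**Stage II (One value function per shift).** A hypothesis $g=(w_h,\Delta_h)_{h\le H}$ takes its entries from $\alpha_N$-covers. Call $f\in\mathcal F$ *consistent* with $g$ if, at every stage, the residual
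$$\operatorname{res}_h^{g,f}=\big(|f-\widehat R_{\Delta_h}-\widehat P_{w_h}V_f|-2\alpha_N\big)_+$$
has mean square at most $19\zeta^2$ on the remaining $n$ records. Let $\mathcal G$ be the set of hypotheses with a consistent $f$. If it is empty, act arbitrarily. For $g\in\mathcal G$, let $f^g$ be the consistent function maximizing $V_f(s_1)$. Call this maximum $v_g$, and put $\pi_g=\pi_{f^g}$.

**Stage III (Target exploration).** In episode $t$, draw $g_t\in\mathcal G$ with probability proportional to
$$\exp\Big(\sum_{\tau<t}[\lambda v_g-\eta L_\tau(g)]\Big).\tag{3}$$
Play $\pi_{g_t}$, put $V=V_{f^{g_t}}$, and record for every $g$
$$L_t(g)=\sum_{h=1}^H\Big[(\widehat R_{\Delta_h}(x_h)-r_h)^2+(\widehat P_{w_h}V(x_h)-V(s_{h+1}))^2\Big].$$

## 4 Regret Analysis and Characterization

All proofs are in the appendices.

### 4.1 Complexity Measures

A *test* is a finitely supported signed measure $z$ on $\mathcal X$ with $\|z\|_1\le1$. Write $\langle z,u\rangle=\sum_\xi z(\xi)u(\xi)$.

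**Definition 4.1 (Transfer dimension and approximate rank).** Let $\mathcal U$ be a uniformly bounded class of functions on $\mathcal X$. Call $\epsilon>0$ *attainable* if some finitely supported random pair $(z,u)$, consisting of a test and a member of $\mathcal U$, satisfies
$$\langle z,u\rangle\ge\epsilon\ \text{ almost surely},\qquad\mathbb E\langle z',u\rangle^2\le1/N.$$
Here $z'$ is a copy of $z$ independent of $(z,u)$. The *transfer dimension* $d_N(\mathcal U)$ is the supremum of $1$ and of $N\epsilon^2$ over attainable $\epsilon$.

Let $\operatorname{wid}_k(\mathcal U)=\inf_{\dim\mathcal L\le k}\sup_{u\in\mathcal U}\inf_{v\in\mathcal L}\|u-v\|_\infty$, where $\mathcal L$ ranges over linear spaces of bounded functions. The *approximate rank* is
$$k_N(\mathcal U)=\min\Big\{k\ge1:\ \operatorname{wid}_k(\mathcal U)\le\sqrt{(k+1)^3/N}\Big\}.$$

Thus $d_N$ is large when each function responds to its own test but is nearly invisible to the others.

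**Proposition 4.2.**

(a) If $\mathcal U$ lies in a linear space of dimension $k\ge1$, then $d_N\le k$.

(b) Suppose $\mathcal U$ lies in an RKHS ball of radius $B_K$, with kernel at most one on the diagonal. Then $d_N\le\max\{1,2(1+B_K^2)\Gamma_N\}$, where $\Gamma_N=\sup_G\log\det(I+G)$ over $N\times N$ Gram matrices.

(c) For every $\mathcal U$, $\ k_N\le d_N\le49k_N^4$.

### 4.2 Main Regret Theorems

**Theorem 4.3 (Regret with an unknown alignment).** Suppose Assumptions 2.1–2.3 hold, and let $d=\max\{d_N(\mathcal W),d_N(\mathcal D-\mathcal D)\}$. Set
$$A=1+B\sqrt d\,(1+\log(B\sqrt N)),\qquad\eta=\frac1{256H},\qquad\lambda=\frac{\eta\rho}{4A}.$$
Then Surrogate RWT satisfies
$$\mathbb E\operatorname{Regret}(N)\lesssim B\log(BN)\Big[\sqrt{H^3\,d\,E_N\,N}+HN\sqrt{dC}\,\zeta\Big].$$

- **Shift term.** The first term involves neither the value classes nor the coverage constant. It includes the cost of learning the ratio.
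- **Source term.** The second term contains all ambient quantities. For finite shift classes and $\epsilon_0=0$, it is dominated by the first once $n/N\ge B^2C\log(eHN|\mathcal F||\mathcal H||\mathcal W||\mathcal D|)$.

For the converse, fix $\mathcal W$ and $H$, and take $M=1$, $\mathcal D=\{0\}$ and $\epsilon_0=0$. Let $\mathfrak R(N,n,J)$ be the minimax expected regret over all instances satisfying Assumptions 2.1–2.3 with $C,|\mathcal F|,|\mathcal H|\le J$. The learner is given the spaces, feature maps and classes. Define
$$\mathfrak R^*(N)=\sup_J\ \inf_n\ \mathfrak R(N,n,J).$$
This is the regret that abundant logs cannot remove. The number of records may depend arbitrarily on $N$, the coverage and the class sizes, but not on the number of states.

Suppose some $w\in\mathcal W$ takes two values with ratio $b>1$. Otherwise there is no transition shift.

**Theorem 4.4 (Characterization).** There is $H_0=H_0(B,b)$, with $H_0=O(\log B)$ when $b\ge2$, such that the following holds for all $H\ge H_0$ and all $N$. With $d_N=d_N(\mathcal W)$,
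$$\frac{\sqrt{d_NN}}{80B}\,\mathbf 1\{d_N\ge640B^2\}\ \le\ \mathfrak R^*(N)\ \lesssim\ B\log(BN)\sqrt{H^3d_NE_NN}.$$
Consequently, with $k_N=k_N(\mathcal W)$,
$$\frac{k_N^{1/2}}{B}\ \lesssim\ 1+\frac{\mathfrak R^*(N)}{\sqrt N}\ \lesssim\ B\,(H\log(BN))^{3/2}\,k_N^{7/2}.$$
The lower bounds hold even when the logs are complete source trajectories of the uniformly random policy, and the learner knows this.

### 4.3 Comparison and Regimes

**Corollary 4.5.** Fix any horizon above a sufficiently large universal constant.

(a) *Linear weights.* Let $w_\theta(\xi)=2+\theta^\top\xi$, with $\xi\in\{\pm1\}^p$ and $\|\theta\|_1\le1$. Then $\mathfrak R^*(N)=\widetilde\Theta(p\sqrt N)$ for $N\ge p^2$.

(b) *Log-linear weights.* Let $w_\theta(\xi)=\exp(1+\theta^\top\xi)$, with $\theta,\xi$ in the Euclidean unit ball of $\mathbb R^p$. There are no constants $a,c>0$ such that $\mathfrak R^*(N)=O(p^aN^{1-c})$ uniformly in $p$ and $N$.

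(c) *Parity weights.* Let $w_\theta(\xi)=2+(-1)^{\theta\cdot\xi}$, with $\theta,\xi\in\mathbb F_2^p$. For large $p$ and $N$, $\mathfrak R^*(N)\gtrsim\min\{N,\sqrt{2^pN}\}$.

(d) *Known source.* If the source MDP is known, regret $\widetilde O(p\sqrt N)$ is attainable in both (b) and (c), for every source.

*Kernel shifts.* Chen et al. (2026) assume information gain at most $N^{\beta_1}$ and supremum-norm entropy at most $\alpha^{-\alpha_1}$. Their shift term has order $N^{(1+\beta_1+\max\{\alpha_1,\beta_1\})/2}$. If both of our shift classes satisfy these conditions, ours has order $N^{(1+\beta_1+\alpha_1/(2+\alpha_1))/2}$ up to logarithms. It needs neither a ratio oracle nor an RKHS model of the target. A known ratio corresponds to a singleton $\mathcal W$.

The settings are not nested. We use density coverage in place of their feature coverage, we bound the weights on both sides, and our dependence on $H$ is larger.

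*Logs and simulators.* Log-linear weights are the ratio model behind logistic domain classifiers. Parts (b) and (d) show that their low parameter count suffices with a known source, but not with logs. The hard instances have more than $n^2$ states, which is the regime where function approximation is needed.

## 5 Conclusion

Bellman alignment can be learned from source logs and target interaction at a cost governed by the task shift. Up to polynomial factors, that cost is determined by the approximate rank of the ratio class. Corollary 4.5(a) shows that the entropy factor in the upper bound cannot be removed in general.

These results are statistical, since the algorithm enumerates covers. We do not claim that the source term or the dependence on $H$ and $B$ is optimal.

## Appendix A. Proof of Theorem 3.1

Fix $t$ and $x$, and let $\Phi$ be the objective in (2). Differentiation gives
$$\frac{\partial\Phi}{\partial q(o)}=\sum_ep_t(e)\,w(x,o)\big[(f(x)-y(x,o))^2-(\bar y_e^q(x)-y(x,o))^2\big].$$
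Since $\Phi$ is homogeneous of degree one, $\langle\nabla\Phi(q),q\rangle=\Phi(q)\ge0$. At a minimizer over the simplex, every partial derivative is at least this value. Hence $\sum_ep_t(e)\ell_t(e)\le0$ whatever the record is. The total weight never increases, so with $\tau=1/(32B)$,
$$\prod_{t\le n}(1+\tau\ell_t(e))\le|\mathcal E|\quad\text{for every }e.\tag{4}$$

Fix $e$. Write $\bar y_t=\bar y_e^{q_t}$, $\bar y_*=\bar y_e^{q^*}$, $Z=\mathbb E_{q^*}[w]$, and
$$a_t=\mathbb E_\mu[Z(\bar y_t-\bar y_*)^2],\qquad a=\mathbb E_\mu[Z(f-\bar y_*)^2].$$
Conditionally on earlier records, $\mathbb E\ell_t=a_t-a$. Also $\ell_t^2\le4Bw(\bar y_t-f)^2$, so $\mathbb E\ell_t^2\le8B(a_t+a)$. The inequality $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$ now gives
$$\mathbb E\big[(1+\tau\ell_t)^{-1}\mid\text{past}\big]\le\exp(-\tau(a_t-3a)/2).$$
Thus $\prod_t(1+\tau\ell_t)^{-1}e^{\tau(a_t-3a)/2}$ has mean at most one. By Markov's inequality and (4), with probability at least $1-\delta/|\mathcal E|$,
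$$\sum_ta_t\le3na+128B\log(|\mathcal E|/\delta).$$

At each $x$, the value $\bar y_e^{\widehat q}$ is a convex combination of the $\bar y_t$. Its coefficients are proportional to $\mathbb E_{q_t}[w]$, and so are at most $B/n$. Jensen's inequality and $Z\ge1$ give $\|\bar y_e^{\widehat q}-\bar y_*\|^2\le(B/n)\sum_ta_t$. Finally, use $a\le B\|f-\bar y_*\|^2$ and a union bound over $e$. ∎

## Appendix B. Properties of the Transfer Dimension

We use two elementary facts.

First, let $(a,u)$ be random vectors in a Hilbert space, let $a'$ be an independent copy of $a$, and put $\Sigma=\mathbb E\,aa^\top$. For $\tau>0$, Cauchy–Schwarz gives
$$(\mathbb E|\langle a,u\rangle|)^2\le\operatorname{tr}\big(\Sigma(\Sigma+\tau I)^{-1}\big)\big(\mathbb E\langle a',u\rangle^2+\tau\mathbb E\|u\|^2\big).\tag{5}$$
In dimension $k$, letting $\tau\to0$ yields the bound $k\,\mathbb E\langle a',u\rangle^2$, as in Russo and Van Roy (2016).

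Second, suppose $K$ tests and $K$ members of $\mathcal U$ satisfy $\langle z_j,u_i\rangle=a\mathbf 1\{i=j\}$ with $a>0$. Draw a pair uniformly, and scale the tests so that the diagonal is $\min\{a,\sqrt{K/N}\}$. This shows
$$d_N(\mathcal U)\ge\min\{K,Na^2\}.\tag{6}$$

**Proof of Proposition 4.2.** Suppose $\mathcal U$ is within distance $t$ of a $k$-dimensional space. Applying (5) to the approximants shows that every attainable $\epsilon$ is at most $t+\sqrt k(N^{-1/2}+t)$. Therefore
$$\sqrt{d_N}\le\sqrt k\,\big(1+2\sqrt N\operatorname{wid}_k\big).$$
This proves (a). Taking $k=k_N$ gives $\sqrt{d_N}\le7k_N^2$.

For (b), let $\phi$ be the feature map and put $a=\sum_\xi z(\xi)\phi(\xi)$. Choose a finitely supported probability measure $\nu\ge\mathbb E|z|$. Then $\Sigma\preceq T:=\mathbb E_\nu\phi\phi^\top$. By (5) with $\tau=1/N$,
$$N\epsilon^2\le(1+B_K^2)\operatorname{tr}\big(NT(I+NT)^{-1}\big).$$
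Draw features $\phi_1,\dots,\phi_N$ independently under $\nu$. By operator convexity of the inverse, the trace is at most
$$\mathbb E\sum_t\phi_t^\top\Big(I+\sum_{s<t}\phi_s\phi_s^\top\Big)^{-1}\phi_t\le2\Gamma_N.$$
The last step uses $u\le2\log(1+u)$ on $[0,1]$ and telescopes determinants.

It remains to show $d_N\ge k_N$. We use the maximal-volume argument of Goreinov and Tyrtyshnikov (2001). Let $K=k_N\ge2$, so that $\operatorname{wid}_{K-1}>\sqrt{K^3/N}$. Let $D_k$ be the supremum of $|\det(u_i(\xi_l))_{i,l\le k}|$ over functions and points. Since the width is positive, $D_{K-1}>0$.

Interpolate $u\in\mathcal U$ using the functions and points of a nearly maximal minor of order $K-1$. By the Schur complement formula, the error at any point is a minor of order $K$ divided by the chosen minor. Hence $\operatorname{wid}_{K-1}\le D_K/D_{K-1}$.

Some matrix $G=(u_i(\xi_l))_{i,l\le K}$ therefore has $|\det G|>\sqrt{K^3/N}\,D_{K-1}$. By Cramer's rule, the entries of $G^{-1}$ are at most $\sqrt{N/K^3}$ in absolute value. The measures $z_j(\xi_l)=\sqrt{K/N}\,(G^{-1})_{lj}$ are thus tests, and $\langle z_j,u_i\rangle=\sqrt{K/N}\,\mathbf 1\{i=j\}$. Apply (6). ∎

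**Lemma B.1 (Decoupling).** If $\|u\|_\infty\le B$ on $\mathcal U$, then every finitely supported random pair of a test and a member of $\mathcal U$ satisfies
$$\mathbb E|\langle z,u\rangle|\le(1+\log(B\sqrt N))\sqrt{d_N(\mathcal U)\,\big(1/N+\mathbb E\langle z',u\rangle^2\big)}.$$

*Proof.* Let $s^2=1/N+\mathbb E\langle z',u\rangle^2$, and fix $t>0$ with $\beta=\Pr(|\langle z,u\rangle|\ge t)>0$. Condition on this event, and replace $z$ by the test $\beta\operatorname{sign}(\langle z,u\rangle)z/(s\sqrt N)$. The new pair has cross moment at most $1/N$ and diagonal at least $\beta t/(s\sqrt N)$. Thus $\beta\le s\sqrt{d_N}/t$. Integrate $\min\{1,s\sqrt{d_N}/t\}$ over $(0,B]$, using $s\sqrt{d_N}\ge N^{-1/2}$. ∎

## Appendix C. Proof of Theorem 4.3

We first analyze the sampling rule abstractly. Each $g$ in a finite set $\mathcal G$ has a policy $\pi_g$ and a number $v_g\in[0,1]$. Playing a hypothesis produces pairs $(X_j,Y_j)_{j\le J}$, with $Y_j\in[0,1]$, whose law depends only on the hypothesis played. Every $g$ makes predictions $g(X_j)\in[-1,2]$ and incurs the loss $L(g)=\sum_j(g(X_j)-Y_j)^2$.

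Fix $g^\circ\in\mathcal G$. For a distribution $\nu$ on $\mathcal G$, define
$$D_j(\nu)=\mathbb E\big(g(X_j)-g^\circ(X_j)\big)^2,$$
where $g\sim\nu$ and $X_j$ comes from playing an independent draw from $\nu$.

**Lemma C.1.** Let $A\ge1$, $0<\rho\le1$ and $\log|\mathcal G|\le N\rho^2$. Suppose that:

1. $v_{g^\circ}\ge V^*-\rho$.
2. $\mathbb E(g^\circ(X_j)-\mathbb E[Y_j\mid X_j])^2\le\rho^2$ for all $j$, whichever hypothesis is played.
3. $\mathbb E_{g\sim\nu}[v_g-V^{\pi_g}]\le A\sum_j\sqrt{\rho^2+D_j(\nu)}$ for every $\nu$.

Then rule (3), with $\eta=1/(128J)$ and $\lambda=\eta\rho/(4A)$, has expected regret $O(JAN\rho)$.

*Proof.* Let $\nu_t$ be the sampling distribution and put
$$\ell_t(g)=\eta\,(L_t(g)-L_t(g^\circ))-\lambda(v_g-v_{g^\circ}).$$
Then $|\ell_t|\le1$, $\ell_t(g^\circ)=0$ and $\nu_{t+1}\propto\nu_te^{-\ell_t}$. Telescoping the normalizers and using $e^{-u}\le1-u+u^2$ gives
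$$\sum_t\mathbb E_{g\sim\nu_t}[\ell_t(g)-\ell_t(g)^2]\le\log|\mathcal G|.$$

Write $D_t=\sum_jD_j(\nu_t)$. Condition on the past, and average over $g\sim\nu_t$ and the new episode. By condition 2 and $2uv\ge-u^2/2-2v^2$, the loss difference $L_t(g)-L_t(g^\circ)$ has mean at least $D_t/2-2J\rho^2$. Its second moment is at most $16JD_t$. Consequently,
$$\mathbb E[\ell_t-\ell_t^2]\ge\eta D_t/4-2\eta J\rho^2+\lambda(v_{g^\circ}-\mathbb E_{\nu_t}v_g)-2\lambda^2.$$
Summing and dividing by $\lambda$ gives
$$\mathbb E\sum_t\big[AD_t/\rho+v_{g^\circ}-\mathbb E_{\nu_t}v_g\big]\lesssim JAN\rho.$$
By conditions 1 and 3, and $\sqrt{\rho^2+D}\le\rho+D/\rho$, the conditional regret of episode $t$ is at most the bracket plus $\rho+JA\rho$. ∎

We now prove the theorem. We may assume $\rho\le1$, since regret is at most $N$.

**Step 1: accuracy of the surrogate.** Apply Theorem 3.1 with $\delta=1/(HN)$ at each stage. Consider the elements of the $\alpha_n$-covers nearest to $w_h^*$ and $\Delta_h^*$. By (1) and Assumption 2.2, their backups under $q^*$ are within $\alpha_n+\epsilon_0$ of $\mathcal H$. Using (1) again to return to the true shift, we obtain, with probability at least $1-1/N$,
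$$\|\widehat R_{\Delta_h^*}-R^{(0)}\|_{L_2(\mu_h)}\le\zeta,\qquad\|\widehat P_{w_h^*}V_f-P^{(0)}V_f\|_{L_2(\mu_h)}\le\zeta\tag{7}$$
for all $h$ and $f\in\mathcal F$.

**Step 2: consistency.** The residuals lie in $[0,3]$ and are independent of the held-out records at their stage. There are at most $H\mathcal N(\alpha_N)|\mathcal F|$ of them, and $\log\mathcal N(\alpha_N)\le E_N\le E_n$. By Bernstein's inequality, with probability at least $1-1/N$, their empirical and population mean squares are each at most twice the other plus $\zeta^2$. We work on this event and (7). The complement contributes at most $2$ to expected regret.

Let $g^\circ=(w_h^\circ,\Delta_h^\circ)_h$ approximate the true shift within $\alpha_N$ in every entry. The Bellman error of $f^\circ$ is at most $2\epsilon_0\le\zeta$. By (7), $\|\operatorname{res}_h^{g^\circ,f^\circ}\|_{L_2(\mu_h)}\le3\zeta$, so $f^\circ$ is consistent with $g^\circ$. Thus $g^\circ\in\mathcal G$ and $v_{g^\circ}\ge V^*-\epsilon_0$. Moreover, every $g\in\mathcal G$ satisfies
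$$\|\operatorname{res}_h^{g,f^g}\|_{L_2(\mu_h)}\le7\zeta.\tag{8}$$

**Step 3: exploration.** Apply Lemma C.1 with $J=2H$. The pairs are $(x_h,r_h)$ and $((x_h,V),V(s_{h+1}))$, where $V$ is the value function of the hypothesis played. We have $\log|\mathcal G|\le HE_N\le N\rho^2$. Step 2 gives condition 1. By (7) and coverage, the root mean square bias of $g^\circ$ is at most $\alpha_N+\sqrt C\zeta\le\rho$. This is condition 2.

For condition 3, telescope along $\pi_g$:
$$v_g-V^{\pi_g}=\sum_h\mathbb E_{\pi_g}\big[f^g-R^{(0)}-P^{(0)}V_{f^g}\big](x_h).$$
Insert the predictions of $g$ and $g^\circ$. By (7), (8) and coverage,
$$v_g-V^{\pi_g}\le\sum_j\mathbb E_{\pi_g}|g(X_j)-g^\circ(X_j)|+H(4\alpha_N+9\sqrt C\zeta).$$
The last term is at most $H\rho$.

For $X_j=(x_h,V)$, let $z$ be the image under $\psi$ of the signed measure
$$\widehat q(o\mid x_h)\big(V(s')-\widehat P_{w_h^\circ}V(x_h)\big).$$
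This is a test determined by $X_j$. By (1), every $g$ satisfies
$$|g(X_j)-g^\circ(X_j)|\le|\langle z,w_h\rangle|\le B\,|g(X_j)-g^\circ(X_j)|.$$
Draw $g\sim\nu$, play it, and apply Lemma B.1 to $(z,w_h)$. This gives
$$\mathbb E_{g\sim\nu}\mathbb E_{\pi_g}|g(X_j)-g^\circ(X_j)|\le(A-1)\sqrt{\rho^2+D_j(\nu)}.$$
For a reward pair, the difference equals $\langle z,\Delta_h-\Delta_h^\circ\rangle$, where $z$ is the law of $\varphi(x_h,m)$ under $\widehat q$. The same bound follows with $\mathcal U=\mathcal D-\mathcal D$.

Condition 3 therefore holds, and the expected regret is $O(HAN\rho)$. ∎

## Appendix D. Proof of Theorem 4.4

For a test $z$, let $\nu_z$ be the probability measure obtained from $|z|$ by placing the missing mass at a fixed point of $\mathcal X$. The main step shows that logs can conceal everything about a weight except its responses to tests.

**Lemma D.1 (Bandit embedding).** Let $H\ge H_0$. Take any $w_1,\dots,w_I\in\mathcal W$ and tests $z_1,\dots,z_K$. Then $\mathfrak R^*(N)$ is at least the minimax regret of the Bernoulli bandit in which arm $j$ of instance $i$ has mean
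$$\frac12+\gamma_{ij},\qquad\gamma_{ij}=\frac{\langle z_j,w_i\rangle}{4\langle\nu_{z_j},w_i\rangle}.$$

*Proof.* The *tilt* of a law by $w$ is obtained by multiplying it by $w$ and normalizing.

**Step 1: two types of state with the same value.** Define a law on $\mathcal X\times\{0,1\}$ by
$$q_j(\xi,y)=\nu_{z_j}(\xi)/2+(2y-1)z_j(\xi)/4.$$
Fix $i,j$. Let $S$ be the tilt of $q_j$ by $w_i$, and let $T=\nu_{z_j}\otimes\operatorname{Ber}(1/2+\gamma_{ij})$. Both give $y$ the mean $1/2+\gamma_{ij}$.

We claim that for any $a,\beta\in[0,1/(12B^2)]$ there are laws $p_1,p_2$ whose tilts $\tilde p_1,\tilde p_2$ by $w_i$ both have this mean and satisfy
$$\beta p_1+(1-\beta)p_2=q_j,\qquad(1-a)\tilde p_1+a\tilde p_2=T.\tag{9}$$

Under both $S$ and $T$, the conditional probabilities of $y$ given $\xi$ lie in $[1/4,3/4]$. Thus $S\le\Lambda T$ and $T\le\Lambda S$ for $\Lambda=3B$. It follows that $T_u=(1-u)T+uS$ is a probability law with the required mean for all $u\in[-1/\Lambda,1+1/\Lambda]$. Put $c(u)=\mathbb E_{T_u}[1/w_i]\in[1/B,1]$.

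For $u_2\in[1,1+1/\Lambda]$, set $u_1=-au_2/(1-a)\in[-1/\Lambda,0]$, and define
$$p_k=\frac{T_{u_k}}{w_i\,c(u_k)},\qquad k=1,2.$$
Then $\tilde p_k=T_{u_k}$, which gives the second identity in (9). The first holds if
$$\frac{\beta(u_1-1)}{c(u_1)}+\frac{(1-\beta)(u_2-1)}{c(u_2)}=0,$$
because the mixture is then proportional to $S/w_i$. The left side is nonpositive at $u_2=1$. At $u_2=1+1/\Lambda$ it is at least $-2B\beta+(1-\beta)/\Lambda\ge0$. The intermediate value theorem proves the claim.

**Step 2: making the tasks visit different types.** By hypothesis, some $\bar w\in\mathcal W$ has $\bar w(\xi')=b\,\bar w(\xi'')$. A *gate* has a hidden fair bit $\sigma$ and emits a visible bit $e$, with source probability $\Pr(e=1\mid\sigma)=1/4+\sigma/2$. The outcomes $e=1$ and $e=0$ have features $\xi'$ and $\xi''$, and the target is the tilt by $\bar w$.

Given $e$, the odds of $\sigma=1$ are $3$ or $1/3$ in the source. In the target they are multiplied by the ratio of normalizers, $(b+3)/(3b+1)\ne1$. The two posteriors therefore have Hellinger affinity at most some $\vartheta(b)<1$. For $b\ge2$, the multiplier lies in $[1/3,5/7]$, so $\vartheta$ can be taken universal.

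Use $H-3$ independent gates, and choose $H_0$ so that $\vartheta^{H_0-3}\le1/(12B^2)$. From now on, $\sigma$ and $e$ denote the vectors of bits. Give $(\sigma,e)$ type 1 if its target posterior probability $\Pr(\sigma\mid e)$ is at least its source posterior probability, and type 2 otherwise.

Both posteriors are product measures, and the sum of their pointwise minima is at most their affinity. Hence, for every $e$,
$$\beta(e):=\Pr\nolimits_{\rm source}(\text{type }1\mid e)\le\frac1{12B^2},\qquad a(e):=\Pr\nolimits_{\rm target}(\text{type }2\mid e)\le\frac1{12B^2}.$$

**Step 3: the MDPs.** An instance is specified by $i$ and a table $(\sigma(l))_{l\le L}$ of bit vectors. There are $K$ actions, and only the first action of an episode has an effect.

1. At stage 1, action $j$ leads to $(j,l)$, with $l$ uniform on $[L]$. The feature is constant, so the tasks agree here.
2. The next $H-3$ stages are gates with hidden bits $\sigma(l)$. Each emitted bit is appended to the state.
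3. At $(j,l,e)$, the source draws the next state $(\xi,y)$ from $p_1$ or $p_2$, according to the type of $(\sigma(l),e)$. These laws come from Step 1 with parameters $i,j,a(e),\beta(e)$. The feature is $\xi$ and the target weight is $w_i$.
4. At stage $H$, both tasks pay $y$ and terminate. All other rewards are zero.

Assumption 2.1 holds by construction. Because both types have the same target mean, $Q^*$ does not depend on the table. It is the function $f_i$ that equals $1/2+\gamma_{ij}$ at $(s_1,j)$ and on states labeled $j$, and equals $y$ at stage $H$.

Take $\mathcal F=\{f_1,\dots,f_I\}$ and $\mathcal H=\mathcal F\cup\{0\}$. The function $P^{(0)}V_{f_{i'}}$ equals $f_{i'}$ before stage $H-1$, equals $f_i$ at that stage, and is zero at stage $H$. Thus Assumption 2.2 holds with $\epsilon_0=0$. Logs of the uniform policy satisfy Assumption 2.3 with $C=4^HBK^2$. Neither $C$ nor the class sizes depend on $n$ or $L$.

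**Step 4: what the learner sees.** Draw the table uniformly. Couple the experiment with one that draws a fresh $\sigma$ in each episode. The two agree unless a label $l$ repeats, which has probability at most $(2n+N)^2/L$.

Consider the second experiment. By (9), a logged episode has $(\xi,y)\sim q_j$ given $(j,l,e)$, so the law of the logs does not depend on $i$. A target episode has $\xi\sim\nu_{z_j}$ and, independently, $y\sim\operatorname{Ber}(1/2+\gamma_{ij})$. Everything except these target bits $y$ can be simulated without knowing $i$.

Every transfer learner therefore defines a bandit algorithm. Its expected regret differs from the learner's table-averaged regret by at most $N(2n+N)^2/L$. For each $n$, let $L\to\infty$. ∎

**Lower bound.** Suppose $d_N\ge640B^2$. Choose an attainable $\epsilon$ with $N\epsilon^2\ge d_N/2$, and let $(z_i,w_i)$ be the atoms of its witnessing law.

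Retain the indices $j$ with $\mathbb E_i\langle z_j,w_i\rangle^2\le2/N$. They have probability at least $1/2$. Condition the law on them, and use them as both arms and instances in Lemma D.1. Then
$$|\gamma_{ij}|\le\frac14,\qquad\gamma_{ii}\ge\frac{\epsilon}{4B},\qquad\mathbb E_i\gamma_{ij}^2\le\frac1{4N}\ \text{ for each }j.$$

Run any bandit algorithm against fair coins, and let $N_j$ be its expected number of pulls of arm $j$. Some $i$ has $\sum_jN_j\gamma_{ij}^2\le1/4$. For $|\gamma|\le1/4$,
$$\operatorname{KL}\big(\operatorname{Ber}(1/2)\,\|\,\operatorname{Ber}(1/2+\gamma)\big)\le8\gamma^2/3.$$
By the chain rule and Pinsker's inequality, the histories under fair coins and under instance $i$ are within total variation $1/\sqrt3<0.6$.

Call arm $j$ good if $\gamma_{ij}>\epsilon/(8B)$. Under fair coins, the expected number of good pulls is at most $16B^2/\epsilon^2$. The probability of more than $N/2$ good pulls is thus at most $32B^2/(N\epsilon^2)\le0.1$. Under instance $i$, it is at most $0.7$. Every other pull costs at least $\epsilon/(8B)$, so the expected regret is at least
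$$0.3\cdot\frac N2\cdot\frac{\epsilon}{8B}\ge\frac{\sqrt{d_NN}}{80B}.$$

**Upper bound.** Total boundedness gives $E_n/n\to0$. For fixed $J$, the source term of Theorem 4.3 therefore vanishes as $n\to\infty$, uniformly over instances.

**Approximate rank.** Put $k=k_N$ and $t=2\sqrt{(k+1)^3/N}$. The class $\mathcal W$ is within $t$ of a ball of radius $B+t$ in a space of dimension at most $k$. That ball has a $t$-net of size at most $(3+B\sqrt N)^k$. This yields a $4t$-cover of $\mathcal W$ with centers in $\mathcal W$ and no more elements. Hence $E_N\lesssim k^3\log(BN)$. Combining this with Proposition 4.2(c) gives the second display of the theorem. ∎

## Appendix E. Proof of Corollary 4.5

In all three classes, $B$ is a universal constant and $b\ge2$.

**(a)** The upper bound follows from $d_N\le p+1$ and $E_N\lesssim p\log(2N)$.

For the lower bound, use one test for each $a\in\{\pm1\}^p$, with mass $1/2$ at $a$ and $-1/2$ at $-a$. Lemma D.1 gives a bandit with means $1/2+\theta^\top a/8$. Draw $\theta$ uniformly from $\{\pm N^{-1/2}\}^p$. Flipping one coordinate changes the law of the history by KL divergence at most $4/15$, hence by total variation less than $0.4$. In each round, each coordinate of $a$ thus has the wrong sign with probability at least $0.3$. Each such error costs $1/(4\sqrt N)$.

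**(b)** For $k$-subsets $S,T\subseteq[p]$, let $\theta_S=\mathbf 1_S/\sqrt k$. Let $z_T$ put mass $2^{-k}\prod_{l\in T}\sigma_l$ at $\sigma/\sqrt k$, for each sign vector $\sigma$ supported on $T$. Factoring over coordinates gives
$$\langle z_T,w_{\theta_S}\rangle=e\,\sinh(1/k)^k\,\mathbf 1\{S=T\}.$$
At $N=\binom pkk^{2k}$, inequality (6) gives $d_N\ge\binom pk$. For fixed $k$ and large $p$, Theorem 4.4 yields $\mathfrak R^*(N)\gtrsim k^{-k}N$. If $k>a/c$, then $p^aN^{-c}\to0$ as $p\to\infty$, which rules out the proposed bound.

**(c)** For $\theta\ne0$, take $z_\theta(\xi)=2^{-p}(-1)^{\theta\cdot\xi}$. Orthogonality and (6) give $d_N\ge\min\{2^p-1,N\}$.

**(d)** Let $\mathcal G$ be the $H$-fold product of a $1/(HN)$-cover of $\mathcal W$, or of $\mathcal W$ itself for parities. Let $g^\circ$ be nearest to the truth. Since the source is known, each $g$ defines an MDP. Let $v_g$ and $\pi_g$ be its optimal value and policy.

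After each target transition, draw a source successor of the same $x_h$. Let $X_h=(\xi_1,\xi_2)$ list the two features in random order, and let $Y_h$ indicate that the target successor is first. The normalizer cancels, so $\mathbb E[Y_h\mid X_h]=\chi_{w_h^*}(X_h)$, where
$$\chi_w(X_h)=\frac{w(\xi_1)}{w(\xi_1)+w(\xi_2)}.$$
Use $\chi_{w_h}$ as the prediction of $g$.

At a fixed $x_h$, the total variation between the tilts by $w$ and $w^*$ is at most
$$\tfrac12\,\mathbb E\,|w(\xi_1)w^*(\xi_2)-w^*(\xi_1)w(\xi_2)|,$$
where the expectation is over two independent source draws. The law of $X_h$ has density at least $1/B$ relative to such draws. The total variation is therefore at most $2B^3\,\mathbb E|\chi_w(X_h)-\chi_{w^*}(X_h)|$. Telescoping as in Appendix C gives
$$v_g-V^{\pi_g}\lesssim\sum_h\mathbb E_{\pi_g}|g(X_h)-g^\circ(X_h)|+1/N.$$

It remains to bound each summand, averaged over $g\sim\nu$, by $O(\sqrt{pD_h(\nu)})$.

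For log-linear weights, the absolute prediction difference is within constant factors of $|(\theta-\theta^\circ)^\top(\xi_1-\xi_2)|$. Inequality (5) applies.

For parities, predictions lie in $\{1/4,1/2,3/4\}$. They agree at $X_h$ exactly when $\theta-\theta^\circ$ lies in a subspace of $\mathbb F_2^p$ determined by $X_h$. Let $a$ be the probability that $g\sim\nu$ disagrees with $g^\circ$ on its own observation, and $a'$ the probability that it disagrees on an independent one.

Among $k+1$ independent copies of $(g,X_h)$, consider those that disagree on their own observation and on no other. Their vectors $\theta-\theta^\circ$ are linearly independent, so there are at most $p$ of them. Exchangeability gives $a-ka'\le p/(k+1)$. Optimizing over $k$ gives $a\le2\sqrt{pa'}\le8\sqrt{pD_h(\nu)}$.

In both cases, Lemma C.1 applies with $J=H$, $A=O(\sqrt p)$ and $\rho^2\asymp Hp\log(2HN)/N$. The claim is trivial if $\rho>1$. The regret is $O(p\sqrt{H^3N\log(2HN)})$. ∎
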